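# What Summarized Data Can Retain: Sharp Granularity Thresholds for Nonparametric and Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression is often applied to spatial data that have been reduced to group counts and group means. This study determines how many groups are needed for the reduction to cost nothing, and whether better groups or better statistics can help. We consider $n$ observations with a one-parameter exponential family likelihood, a latent function of smoothness $s$ on $[0,1]^d$, and an unknown input density of the same smoothness. Let $D=n^{d/(2s+d)}$. Over all input-based assignments into $m\le n/2$ groups and all summary statistics, the smallest Le Cam deficiency relative to the complete data has exact order
$$\min\{1,\sqrt D\,(D/m)^{\min(s,2)/d}\}.$$
The smallest worst-case Hellinger error of the posterior distribution has the same form, with $\min(s,1)$ in place of $\min(s,2)$. Counts and means on a grid attain both orders. Matérn priors have the same threshold exponents. In the plane with $s\ge2$, summarized data can replace complete data in every bounded decision problem exactly when $m\gg D^{3/2}$, whereas they reproduce the complete-data posterior for every prior exactly when $m\gg D^2$.

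## 1 Introduction

Spatial modeling with Gaussian processes ordinarily starts from individual locations and outcomes. A data holder who must protect individuals instead divides the records into groups and publishes a location, a statistic, and a count for each group. Larger groups conceal more, so the holder needs to know how large they can be before inference suffers.

Shikuri (2024) studied Gaussian process regression from such summarized data and found that the accuracy of his approximation is governed by the size of the groups relative to the length scale. He raised the choice of granularity and the optimization of assignments as further problems. Error bounds for one approximation cannot settle them, because another method, assignment, or statistic might do better.

In this study, we optimize over all three. For smoothness $s$, put
$$\ell=n^{-1/(2s+d)},\qquad D=\ell^{-d},\qquad h=m^{-1/d}.$$
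Here $\ell$ is the length scale that $n$ observations resolve, $D$ is the effective dimension, and $h$ is the granularity of $m$ groups. Define
$$\Delta_\gamma=\sqrt D\,\Big(\frac h\ell\Big)^{s_\gamma},\qquad s_\gamma=\min(s,\gamma),\qquad \gamma=1,2.$$
Our main result, Theorem 5.5, shows that the unavoidable loss over all bounded decision problems has order $\min(1,\Delta_2)$. The unavoidable error in the posterior distribution has order $\min(1,\Delta_1)$. The upper bounds use only counts and means, and they give an explicit generator of synthetic individual records. The lower bounds remain valid if every input and the entire histogram of outputs in every group are published.

## 2 Related Work

Gaussian process models for aggregated outputs were developed by Law et al. (2018) and Tanaka et al. (2019). Shikuri (2024) removed the need to know the input distribution. Burt et al. (2020) bounded the number of inducing points needed for an accurate posterior, with access to the complete data. Binning can preserve minimax estimation rates (Brown, Cai, and Zhou 2010), and microaggregation can preserve low-order marginals (Boedihardjo et al. 2021). These requirements are weaker than sufficiency. Bansal et al. (2026) study posterior preservation under a mutual information budget, and Shvets (2026) computes deficiencies for finite hypothesis families in shuffle models.

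Our two criteria are the deficiency of Le Cam (1964) and a Hellinger version of the insufficiency of Le Cam (1974). Approximation by grouped observations goes back to Müller (1979) and Luckhaus and Sauermann (1989). The closest upper bounds come from asymptotic equivalence theory. Piecewise constant approximation gives errors of order $\sqrt n\,h^{\min(s,1)}$ (Brown and Low 1996). Carter (2002) redistributes histogram counts with triangular kernels, which is accurate to second order away from the boundary. Our reflection kernel is a variant of that idea, and for $s\le2$ our rate $\Delta_2=\sqrt n\,h^s$ is the one it suggests. Reiß (2008) obtains higher orders for Gaussian regression at known locations. We use the sample splitting of Nussbaum (1996).

Our lower bound counts wrongly guessed signs, following Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), the latter of whom also use biased priors. The principle that deficiency scales as $\sqrt D$ times the relative loss of information appears for additional observations in Mammen (1986) and Axelrod et al. (2022). To our knowledge, the two exact orders and their optimality over arbitrary assignments are new. The main new tools are a Metropolis correction driven by a pilot estimate and a reduction of arbitrary assignments to independent pairs.

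## 3 Preliminaries

### 3.1 Notations

We use the maximum norm $|\cdot|$ on $\mathbb R^d$ and write $a\wedge b=\min(a,b)$. Let $r=k+\alpha$ with an integer $k\ge0$ and $\alpha\in(0,1]$. The Hölder norm $\|g\|_{r,V}$ is the sum of the supremum norms on $V$ of the derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. We omit $V$ when it is $\mathcal X=[0,1]^d$.

Write $\mathrm{TV}$ for total variation, $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$, and $H^2=1-\mathrm{aff}$. Then $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2\le\mathrm{KL}$. If $dQ\propto\rho\,dP$ with $\rho>0$, then
$$\mathrm{KL}(P\|Q)\le\mathbb E_P[\rho-1-\log\rho]\le\mathbb E_P[(\rho-1)^2/\rho].\tag{1}$$
Positive constants $c,C$ may depend on the fixed features of the model, but not on $n$, $m$, or the summary. All bounds are for sufficiently large $n$, uniformly in $1\le m\le n/2$.

### 3.2 Regression Model

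Let $P_0$ be a probability measure on $\mathbb R$ that is not a point mass. Assume that $A(t)=\log\int e^{ty}P_0(dy)$ is finite on an open interval $I\supset[-L,L]$, and put $P_t(dy)=e^{ty-A(t)}P_0(dy)$. This includes the Poisson and Bernoulli likelihoods and the Gaussian likelihood with known variance.

The complete data $\mathcal D=(x_i,y_i)_{i=1}^n$, with inputs $X=(x_i)_{i=1}^n$, are independent draws from the density
$$q_\theta(x,y)=\exp\{\lambda(x)+yf(x)-A(f(x))\}$$
with respect to $dx\,P_0(dy)$. Their law is $\mathbb P_\theta$, and the parameter ranges over
$$\Theta=\Big\{\theta=(f,\lambda):\ \|f\|_s\le L,\ \|\lambda\|_s\le L,\ \int e^\lambda=1\Big\},\qquad s,L>0.$$

### 3.3 Summarized Data

**Definition 3.1.** An *assignment* is a measurable function $\omega=\omega(X)\in\{1,\dots,m\}^n$. An *$m$-summary* is a statistic $T=T(\mathcal D)$ that, for some assignment, is unchanged when outputs are permuted among indices with equal $\omega_i$.

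Thus $T$ may contain centroids, counts, means, variances, medians, and even $X$ itself. Its *deficiency* is
$$\delta(T)=\inf_{\mathsf K}\sup_{\theta\in\Theta}\mathrm{TV}(\mathsf K\mathbb P_\theta^T,\mathbb P_\theta),$$
where $\mathbb P^T_\theta$ is the law of $T$ and $\mathsf K$ ranges over Markov kernels. Running a procedure on the synthetic data produced by $\mathsf K$ changes its risk by at most this total variation, for any loss in $[0,1]$.

For a prior $\Pi$, define $\delta_\Pi(T)$ by replacing the supremum with the $\Pi$-average. The *posterior error* is defined by
$$\eta_\Pi(T)^2=\mathbb E\,H^2\big(\Pi(\cdot\mid\mathcal D),\Pi(\cdot\mid T)\big),\qquad \eta(T)=\sup_{\Pi\text{ on }\Theta}\eta_\Pi(T).$$
Let $\mathbb P$ be the prior predictive law. For any kernel $Q$,
$$\eta_\Pi(T)^2=\mathbb E\,H^2\big(\mathbb P_\theta(\cdot\mid T),\mathbb P(\cdot\mid T)\big)\le4\,\mathbb E\,H^2\big(\mathbb P_\theta(\cdot\mid T),Q(\cdot\mid T)\big).\tag{2}$$
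Indeed, both sides of the equality compare the joint law of $(\theta,\mathcal D)$ with the law that makes them conditionally independent given $T$. The inequality follows from the triangle inequality and the convexity of $H^2$. With the roles of $\theta$ and $\mathcal D$ exchanged, the same argument shows that any approximate posterior computed from $T$ has root mean square Hellinger error at least $\eta_\Pi(T)/2$.

## 4 Disaggregation

Let $M=\lfloor m^{1/d}\rfloor$. Divide $[0,1]$ into $M$ intervals and call their $d$-fold products *cells*. The *uniform grid* uses equal intervals. In the *graded grid*, the $k$-th interval has length
$$a_k=\frac{\min(k,M+1-k)}{\lfloor(M+1)^2/4\rfloor}.$$
On both grids, all lengths are at most $4h$. Let $\omega_i$ be the cell of $x_i$, and let $z(x)$ be the center of the cell containing $x$. The *grid summary* consists of the counts $n_j$ and the means $\bar y_j$ of the nonempty cells.

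We reconstruct complete data from this summary. In the four lemmas below we assume $h\le\ell$, since otherwise $\Delta_\gamma\ge1$. The first lemma gives a random move after which rounding to the cell center is nearly unbiased.

**Lemma 4.1.** *There is a Markov kernel $x\mapsto x'$ on $\mathcal X$ that is reversible for Lebesgue measure and moves points only to the same or an adjacent cell, with the following drift $b(x)=\mathbb E[z(x')\mid x]-x$. On the graded grid, $|b|\le8h^2$. On the uniform grid, $\int|b|^2\le Ch^3$.*

*Proof.* See Appendix A.1. ∎

We also need a pilot estimate. Fix $L'>L$ with $[-L',L']\subset I$.

**Lemma 4.2.** *Let $U$ be $\mathcal X$ or a cell. From the grid summary of $n'\in[n/3,n]$ observations, one can compute $\hat\theta_U=(\hat f,\hat\lambda)$ on $U$ with the following properties.*

1. *Always $|\hat f|\le L'$ and $\|\hat\theta_U\|_{s_1,U}\le C$.*
2. *For $\theta\in\Theta$, $\gamma=1,2$, and each box $V\subset U$ of diameter at most $16\ell$,*
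$$\mathbb E_\theta\|\hat\theta_U-\theta\|_{s_\gamma,V}^4\le C\ell^{4(s-s_\gamma)}.$$
3. *If $U$ is a cell, then $\hat\theta_U$ does not use the mean of that cell.*

*Proof.* See Appendix A.2. ∎

The first stage samples each cell from the pilot model, conditionally on its published count and mean.

**Lemma 4.3.** *For either grid summary $T$, there is a kernel $Q$ such that*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathrm{KL}\big(\mathbb P_\theta(\cdot\mid T)\,\|\,Q(\cdot\mid T)\big)\le C\Delta_1^2.$$
*For the induced conditional laws of $(\omega_i,y_i)_{i=1}^n$, the bound improves to $C\Delta_2^2$.*

*Proof.* See Appendix A.4. ∎

The inputs generated in this way carry the first-order error of the pilot. The second stage cancels it by moving points across cell boundaries, with Lemma 4.1 as the proposal of a Metropolis step (Metropolis et al. 1953).

**Lemma 4.4.** *There is a kernel that transforms $(\omega_i,y_i)_{i=1}^n$ into data whose law is within $C\Delta_2$ of $\mathbb P_\theta$ in total variation on the graded grid, for all $\theta\in\Theta$. On the uniform grid, the bound is $C(\Delta_2+h^{1/2}\Delta_1)$.*

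*Proof.* See Appendix A.5. ∎

**Theorem 4.5.** *The graded grid summary satisfies $\delta(T)\le C\Delta_2$ and $\eta(T)\le C\Delta_1$. The uniform grid summary satisfies $\eta(T)\le C\Delta_1$ and, if $d\le4$, $\delta(T)\le C\Delta_2^{3/4}$.*

*Proof.* See Appendix A.6. ∎

## 5 Optimal Assignments

We now show that no summary improves on these orders. For the lower bounds, the input density is any known density bounded by a constant $\bar p\ge1$.

Put $\kappa_0=1/(64d\bar p)$. Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$ that equals $1$ on the *core* $[\kappa_0,1-\kappa_0]^d$. For an integer $\Omega$, divide $\mathcal X$ into $N=\Omega^d$ equal cubes indexed by $a$. For $l\in\{1,\dots,d\}$, let $\varphi_{a,l}$ be the function $u\mapsto\chi(u)(1+u_l)$, with its argument translated and rescaled to cube $a$.

**Definition 5.1.** Let $\Omega\ge1/\ell$ and $n\varepsilon^2\le N\le2^dn$. A sequence of priors *contains bumps of size $(\Omega,\varepsilon)$* if its draws can be represented as
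$$f=f_0+\sum_a\sigma_ag_a,\qquad g_a=\varepsilon\alpha_a\varphi_{a,l_a},$$
subject to three conditions.

- The marks $(\alpha_a,l_a)$ are i.i.d. The index $l_a$ is uniform and independent of $\alpha_a\in\{0\}\cup[1,2]$. Cube $a$ is *active*, meaning $\alpha_a\ne0$, with probability in $[1/4,3/4]$.
- The $\sigma_a$ are independent fair signs, independent of $Z=(f_0,(\alpha_a,l_a)_a)$.
- For each $\vartheta>0$, some compact interval $I_0\subset I$ not depending on $n$ contains the ranges of $f_0\pm\sum_ag_a$ with probability at least $1-\vartheta$.

Groups may have any shape and may meet many bumps. Nevertheless, they contain many pairs that each involve a single bump.

**Lemma 5.2.** *For each $\vartheta>0$ there are $K,c>0$ such that, for every assignment, the following holds with probability at least $1-\vartheta$ over $(Z,X)$. There are at least $cn$ disjoint pairs $\{i,j\}$ with $\omega_i=\omega_j$, each attached to an active cube $a$, such that:*

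1. *cube $a$ contains at most $Kn/N$ inputs;*
2. *each of $x_i,x_j$ lies in cube $a$ or in an inactive cube;*
3. *$|g_a(x_i)-g_a(x_j)|\ge c\,\varepsilon(1\wedge h\Omega)$.*

*Proof.* See Appendix B.1. ∎

A summary forgets the order of the outputs in each such pair. The next lemma measures the cost for one sign.

**Lemma 5.3.** *Let $\sigma$ be a fair sign. Given $\sigma$, let $y_i\sim P_{t_i+\sigma g_i}$ be finitely many independent outputs. Assume that all $t_i\pm g_i$ lie in a compact interval $I_0\subset I$ and that $\sum_i g_i^2\le K\tau^2$ with $0<\tau\le1$. Fix disjoint pairs $\{i,j\}$, and let $\mathcal G$ reveal all outputs except their order within each pair. Put*
$$W=\sum_{\{i,j\}}(g_i-g_j)^2,\qquad\mu=\mathbb E[\sigma\mid y].$$
*There are $c,R>0$, depending only on $K,I_0,P_0$, such that the following hold.*

1. *$\mathbb E\operatorname{Var}(\mu\mid\mathcal G)\ge cW$.*
2. *Let the hint $\zeta$ be uniform on $[-r,r]$ with $r=1\wedge R\tau$, satisfy $\mathbb E[\sigma\mid\zeta]=\zeta$, and be independent of $y$ given $\sigma$. Let $\beta$ and $\beta'$ be the Bayes error probabilities for $\sigma$ given $(y,\zeta)$ and $(\mathcal G,\zeta)$, respectively. Then $\beta'-\beta\ge cW/\tau$.*

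*Proof.* See Appendix B.2. ∎

**Lemma 5.4.** *Suppose the priors $\Pi$ contain bumps of size $(\Omega,\varepsilon)$, and put $\Lambda_\gamma=\sqrt n\,\varepsilon(1\wedge h\Omega)^\gamma$. Every $m$-summary satisfies*
$$\delta_\Pi(T)\ge c(1\wedge\Lambda_2),\qquad\eta_\Pi(T)\ge c(1\wedge\Lambda_1).$$
*Uniformly in $T$, we have $\delta_\Pi(T)\to1$ if $\Lambda_2\to\infty$, and $\eta_\Pi(T)\to1$ if $\Lambda_1\to\infty$.*

*Proof.* See Appendix B.3. ∎

**Theorem 5.5.** *For every $d\ge1$ and $s>0$, uniformly in $1\le m\le n/2$,*
$$\inf_T\delta(T)\asymp1\wedge\Delta_2,\qquad\inf_T\eta(T)\asymp1\wedge\Delta_1,$$
*where the infima run over all $m$-summaries. Each infimum tends to $1$ when the corresponding $\Delta_\gamma$ tends to infinity. The lower bounds also hold when the input density is known.*

*Proof.* See Appendix B.4. ∎

We can write $\Delta_\gamma=(m_\gamma/m)^{s_\gamma/d}$, where
$$m_\gamma=D^{\,1+d/(2\min(s,\gamma))}.$$
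Hence the deficiency can vanish if and only if $m/m_2\to\infty$, and the posterior error can vanish if and only if $m/m_1\to\infty$. In particular, some summary with at most $n/2$ groups is asymptotically sufficient if and only if
$$s>\max(d/2,\ d^2/8).$$

The thresholds differ when $s>1$. For $m_2\ll m\ll m_1$, the summary yields synthetic data that are indistinguishable in law from complete data. Yet for some priors, the posterior given the summary is asymptotically singular to the posterior given the actual records.

## 6 Spatial Modeling

The same thresholds govern a fixed Matérn prior. The centered Matérn process of smoothness $\nu$ has spectral density comparable to $(1+|u|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space is therefore the Sobolev space of order $\nu+d/2$, with an equivalent norm. Its paths almost surely have finite $\|\cdot\|_s$ for each $s<\nu$.

**Theorem 6.1.** *Let $I=\mathbb R$, let $\lambda$ be known with $\|\lambda\|_\nu<\infty$, and let $\Pi$ be a Matérn prior of smoothness $\nu$. Define $m_1,m_2$ with $s=\nu$, and fix $\epsilon>0$.*

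1. *If $m=o(m_2)$, then $\delta_\Pi(T)\to1$ for all $m$-summaries. If $m\ge n^\epsilon m_2$, then $\delta_\Pi(T)\to0$ for the graded grid, and also for the uniform grid when $d\le4$.*
2. *If $m=o(m_1)$, then $\eta_\Pi(T)\to1$ for all $m$-summaries. If $m\ge n^\epsilon m_1$, then $\eta_\Pi(T)\to0$ for both grids.*

*Proof.* See Appendix C. ∎

**Thresholds in the plane.** For $d=2$, the values are as follows.

| Smoothness | Effective dimension $D$ | Same decision risks, $m_2$ | Same posterior, $m_1$ |
|---|---|---|---|
| $1/2$ | $n^{2/3}$ | unattainable | unattainable |
| $3/2$ | $n^{2/5}$ | $n^{2/3}$ | $n^{4/5}$ |
| $2$ | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ |
| $5/2$ | $n^{2/7}$ | $n^{3/7}$ | $n^{4/7}$ |

The first row is the Laplacian covariance function used by Shikuri (2024). For this prior, no method recovers the complete-data posterior, even from groups of two.

**Group size.** Groups with at least $k\ge2$ members force $m\le n/k$. Conversely, if $n/m\gg\log n$, the Chernoff bound shows that every uniform cell has at least $cn/m$ members with probability tending to one. Thus, over $\Theta$ with $d=s=2$, groups of at least $k$ members are compatible with asymptotic sufficiency exactly when $k=o(\sqrt n)$. They are compatible with posterior recovery exactly when $k=o(n^{1/3})$.

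## 7 Conclusion

The cost of summarizing data is determined by the effective dimension and by the granularity relative to the resolved length scale. For smooth functions, this ratio enters decision risks quadratically and posterior errors linearly. Optimized assignments and richer statistics can improve on counts and means over the graded grid by a constant factor at most.

**Limitations.** Assignments may not depend on outputs. The upper bounds require the input density to be as smooth as the latent function, and the reconstruction uses $s$ and $L$. For Matérn priors, the sufficient conditions exceed the necessary ones by an arbitrarily small power of $n$. Both criteria are demanding, so a loss near one does not rule out good point predictions. The lower bounds apply to the sample quasi-likelihood of Shikuri (2024), but we do not claim that it attains them.

**Future Works.** The leading constants would identify the best shape of a group. Rough input densities and likelihoods outside exponential families may have different thresholds.

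## References

- Axelrod, B.; Garg, S.; Han, Y.; Sharan, V.; and Valiant, G. 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.
- Bansal, V.; Poudel, P. S.; and Scott, J. G. 2026. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.
- Boedihardjo, M.; Strohmer, T.; and Vershynin, R. 2021. Covariance's loss is privacy's gain. arXiv:2107.05824.
- Brown, L. D.; Cai, T. T.; and Zhou, H. H. 2010. Nonparametric regression in exponential families. *Ann. Statist.* 38.
- Brown, L. D.; and Low, M. G. 1996. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.
- Brown, L. D.; and Zhang, C.-H. 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.
- Burt, D. R.; Rasmussen, C. E.; and van der Wilk, M. 2020. Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21.
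- Carter, A. V. 2002. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30.
- Law, H. C. L.; et al. 2018. Variational learning on aggregate outputs with Gaussian processes. *NeurIPS*.
- Le Cam, L. 1964. Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Le Cam, L. 1974. On the information contained in additional observations. *Ann. Statist.* 2.
- Luckhaus, S.; and Sauermann, W. 1989. Multinomial approximations for nonparametric experiments which minimize the maximal loss of Fisher information. *Probab. Theory Related Fields* 81.
- Mammen, E. 1986. The statistical information contained in additional observations. *Ann. Statist.* 14.
- Metropolis, N.; et al. 1953. Equation of state calculations by fast computing machines. *J. Chem. Phys.* 21.
- Müller, D. W. 1979. Asymptotically multinomial experiments and the extension of a theorem of Wald. *Z. Wahrsch. Verw. Gebiete* 50.
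- Nussbaum, M. 1996. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Ray, K.; and Schmidt-Hieber, J. 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1.
- Reiß, M. 2008. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.
- Shikuri, Y. 2024. Learning from summarized data: Gaussian process regression with sample quasi-likelihood. arXiv:2412.17455.
- Shvets, A. 2026. Simultaneous reconstruction of shuffled histograms from a retained statistic. arXiv:2603.13407.
- Tanaka, Y.; et al. 2019. Spatially aggregated Gaussian processes with multivariate areal outputs. *NeurIPS*.

## Appendix A. Disaggregation

### A.1 Proof of Lemma 4.1

We construct the kernel for $d=1$ and apply it independently to each coordinate. Let $t$ separate intervals of lengths $a$ and $a'$, and put $a_*=a\wedge a'$. A point at distance $u<a_*/2$ from $t$ is reflected through $t$ with probability $1/2-u/a_*$. Otherwise a point stays where it is. The reflection zones are disjoint, and a point and its mirror image have the same probability of moving. Hence the kernel is reversible.

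Let $x$ lie in an interval of length $a$, at distance $u\le a/2$ from its nearest endpoint $t$. If $t$ is interior, the drift toward $t$ is
$$-\Big(\frac a2-u\Big)+\frac{a+a'}2\Big(\frac12-\frac u{a_*}\Big)_+
=\Big[\Big(\frac{a_*}2-u\Big)_+-\Big(\frac a2-u\Big)\Big]+\frac{|a-a'|}2\Big(\frac12-\frac u{a_*}\Big)_+.$$
The two terms have opposite signs, and each has magnitude at most $|a-a'|/2$. If $t\in\{0,1\}$, then $|b(x)|\le a/2$.

On the graded grid, $a_1$, $a_M$, and all $|a_{k+1}-a_k|$ are at most $4/M^2\le16h^2$. On the uniform grid, $b$ vanishes except within distance $h$ of the boundary, where $|b|\le h$. ∎

### A.2 Proof of Lemma 4.2

We first record a composition inequality. Let $\Psi$ be smooth near a compact convex set, and let $g,\hat g$ map a box $V\subset\mathcal X$ into that set. If $0<r\le2$, $\|g\|_{r,V}\le C$, and $\|\hat g\|_{r\wedge1,V}\le C$, then
$$\|\Psi(\hat g)-\Psi(g)\|_{r,V}\le C'\|\hat g-g\|_{r,V}.\tag{3}$$
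For $r\le1$, write the difference as $\int_0^1\Psi'(g+t(\hat g-g))\,dt\,(\hat g-g)$ and use the product rule for Hölder norms. For $r>1$, its derivative is
$$\Psi'(\hat g)\nabla(\hat g-g)+(\Psi'(\hat g)-\Psi'(g))\nabla g,$$
and the first case applies with exponent $r-1$.

If $s\le1$, the estimate $\hat\theta_U=0$ proves the lemma. Let $s>1$, and put $u=e^\lambda$ and $v=e^\lambda A'(f)$. Both have bounded $\|\cdot\|_s$.

*Local estimates.* Merge consecutive grid intervals into intervals of length between $\ell$ and $6\ell$, and call their products blocks. Let $R=\lceil s\rceil$. For each block $B$, choose a stencil of $R^d$ blocks formed by $R$ consecutive intervals in each coordinate. Choose it within distance $C\ell$ of $B$, and containing neither $B$ nor a block adjacent to $B$.

Let $\hat v_B$ be the polynomial of degree less than $R$ in each variable such that
$$\int_{B'}\hat v_B=\frac1{n'}\sum_{i:\,x_i\in B'}y_i$$
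for every stencil block $B'$. It exists uniquely: a univariate polynomial with zero integral on $R$ disjoint intervals has $R$ zeros, and the multivariate system is a tensor product. After rescaling by $\ell$, the possible stencils lie in a compact family. Therefore, within distance $C\ell$ of $B$, the $k$-th derivatives of any such polynomial are bounded by $C\ell^{-k}$ times its largest absolute stencil average.

Apply this to $\hat v_B$ minus the Taylor polynomial of $v$ of degree $R-1$ at the center of $B$. Each stencil average is $O(\ell^s)$ plus a sampling error. By Rosenthal's inequality, every fixed $L^k$ norm of the sampling error is $O((n\ell^d)^{-1/2})=O(\ell^s)$.

*Gluing.* Take a smooth partition of unity $(\chi_B)$, with $\chi_B$ supported within $\ell/2$ of $B$ and with $k$-th derivatives $O(\ell^{-k})$. Put $\hat v=\sum_B\chi_B\hat v_B$. Define $\hat u$ likewise, with $1$ in place of $y_i$. A box $V$ of diameter at most $16\ell$ meets boundedly many supports. Applying the product rule to $\sum_B\chi_B(\hat v_B-v)$, and likewise for $\hat u$, gives
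$$\mathbb E\|(\hat u,\hat v)-(u,v)\|^k_{s_\gamma,V}\le C_k\ell^{k(s-s_\gamma)}\qquad\text{for every }k\ge1.\tag{4}$$

*Transformation.* Define
$$\mathcal K=\{(u,v):e^{-L'}\le u\le e^{L'},\ A'(-L')u\le v\le A'(L')u\},\qquad\Psi(u,v)=\big((A')^{-1}(v/u),\log u\big).$$
The set $\mathcal K$ is compact and convex, and it contains a fixed neighborhood of the true values. Let $C_0$ exceed by one the largest Lipschitz constant of $(u,v)$ over $\Theta$. If $(\hat u,\hat v)$ maps $U$ into $\mathcal K$ with Lipschitz constant at most $C_0$, set $\hat\theta_U=\Psi(\hat u,\hat v)$. Otherwise set $\hat\theta_U=0$. Property 1 follows.

Cover $\mathcal X$ by $O(D)$ boxes and use (4) with $\gamma=1$ and large $k$. By Markov's inequality, the second case has probability at most $CD\ell^{k(s-1)}\le C\ell^{4s}$, and in that case the error is bounded. In the first case, (3) and (4) apply. This proves property 2.

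Finally, on a given block the estimate uses only stencils that exclude that block. This proves property 3. ∎

### A.3 Local Likelihood Ratios

Put $w(y)=e^{\kappa|y|}$ with $\kappa=(L'-L)/5$. Then $\int w^5dP_t\le C$ for $|t|\le L$. For a box $V\subset U$ of diameter at most $16h$, put
$$e_\gamma=\|\hat\theta_U-\theta\|_{s_\gamma,V},\qquad\hat q=q_{\hat\theta_U},\qquad G=\log(\hat q/q_\theta).$$
The function $\hat q$ need not be normalized. Note that $G$ is affine in $y$, that $e_1\le C$, and that $e_1\le Ce_2$. By (3),
$$\|G(\cdot,y)\|_{s_\gamma,V}\le C(1+|y|)e_\gamma.$$

For $x,\xi\in V$, let $\rho=\exp\{\pm(G(\xi,y)-G(x,y))\}$, with either sign. Since $h\le\ell\to0$, we have $(1+|y|)^2e^{Ch^{s_1}(1+|y|)}\le Cw(y)$. Thus
$$\rho+\rho^{-1}\le Cw(y),\qquad|\rho-1|\le Cw(y)h^{s_1}e_1.\tag{5}$$
If $\xi$ is random in $V$, with $x$, $y$, and the pilot fixed, then
$$|\mathbb E\rho-1|\le Cw(y)\big(h^{s_2}e_2+\mathbf 1_{\{s>1\}}|\mathbb E\xi-x|\,e_1\big).\tag{6}$$
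For $s\le1$, this follows from (5). For $s>1$, it follows from $|e^t-1-t|\le t^2e^{|t|}$ and
$$G(\xi,y)-G(x,y)=\nabla_xG(x,y)\cdot(\xi-x)+O\big((1+|y|)h^{s_2}e_2\big).$$

Finally, let $s>1$, and let $\xi$ have density proportional to $q_\theta(\cdot,y)$ or $\hat q(\cdot,y)$ on a cell with center $z$. Its density relative to the uniform law is $1+O(hw(y))$. Hence
$$|\mathbb E\xi-z|\le Cw(y)h^2.\tag{7}$$

### A.4 Proof of Lemma 4.3

Given $T$, the labels $(\omega_i)$ are uniform among the arrangements with the observed counts. Given the labels and $T$, the cells are independent. The kernel $Q$ draws the labels from their exact conditional law. In cell $j$, it draws $n_j$ independent points from the normalized pilot density for that cell, conditioned on their output mean being $\bar y_j$. We define these conditional laws by reweighting a fixed disintegration of $P_0^{\otimes n_j}$ over the mean.

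Let $q_j$ be the true law of one point in cell $j$, let $z_j$ be the center, and define
$$\tilde q_j(x,y)\propto q_j(x,y)\,e^{G(x,y)-G(z_j,y)}.$$
This is proportional to $\hat q(x,y)e^{-G(z_j,y)}$. Because $G(z_j,y)$ is affine in $y$, the last factor cancels after conditioning on the mean. Thus $\tilde q_j$ produces the same conditional law as the pilot.

Take $V$ to be the cell. By (1) and (5),
$$\mathrm{KL}(q_j\|\tilde q_j)\le Ch^{2s_1}e_1^2.$$
The ratio of the two output marginals is proportional to $\mathbb E_{q_j}[e^{G(x,y)-G(z_j,y)}\mid y]$. By (1) and (5)–(7), the divergence between these marginals is at most $Ch^{2s_2}e_2^2$.

Condition on the labels and on the data in the other cells. By property 3 of Lemma 4.2, this fixes the pilot for cell $j$, while the points in that cell remain independent with law $q_j$. By the chain rule, their conditional divergence given $\bar y_j$, averaged over $\bar y_j$, is at most $n_j$ times the one-point divergence. The same holds for the outputs alone.

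Let $\pi_j$ be the probability of cell $j$. Then $(\mathbb En_j^2)^{1/2}\le2n\pi_j+1$, and these bounds sum to at most $3n$. By Cauchy–Schwarz and Lemma 4.2, the two total divergences are bounded, for $\gamma=1$ and $\gamma=2$ respectively, by
$$Cn\,h^{2s_\gamma}\ell^{2(s-s_\gamma)}=C\Delta_\gamma^2.$$
Here we used $n\ell^{2s}=D$. ∎

### A.5 Proof of Lemma 4.4

First suppose that a pilot on $\mathcal X$ comes from an independent sample. Transform each pair $(\omega_i,y_i)$ independently as follows, keeping $y=y_i$.

1. Draw $x$ in cell $\omega_i$ with density proportional to $\hat q(\cdot,y)$.
2. Propose $x'$ by Lemma 4.1 and accept it with probability $1\wedge\hat q(x',y)/\hat q(x,y)$.

After step 1, the joint density is $\hat q\,\bar r$. Here $\bar r(x,y)$ is the average of $q_\theta/\hat q$ over the cell of $x$, with weight $\hat q(\cdot,y)$. The kernel $\mathsf K_y$ of step 2 is reversible for $\hat q(x,y)dx$. The final density is therefore
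$$\hat q(x,y)\int\mathsf K_y(x,dx')\,\bar r(x',y)=q_\theta(x,y)\,\mathbb E\,e^{G(x,y)-G(\xi,y)}.\tag{8}$$
In this formula, $\xi$ is obtained from $x$ by one move of $\mathsf K_y$, followed by a redraw from $\hat q(\cdot,y)$ within the resulting cell. In particular, $|\xi-x|\le8h$.

For $s>1$, a proposal is rejected with probability at most $Ch(1+|y|)$. Rejection changes the cell center by at most $Ch$. Together with (7), this gives
$$|\mathbb E\xi-x|\le|b(x)|+Cw(y)h^2.$$
Apply (1), (5), and (6) to (8), with $V=\{x'\in\mathcal X:|x'-x|\le8h\}$. Averaging over the pilot, the divergence for at most $n$ transformed points is bounded by
$$Cn\Big(h^{2s_2}\ell^{2(s-s_2)}+\mathbf 1_{\{s>1\}}\ell^{2(s-1)}\int|b|^2\Big).$$
Call this bound $\epsilon_n^2$. By Lemma 4.1, it is at most $C\Delta_2^2$ on the graded grid and $C(\Delta_2^2+h\Delta_1^2)$ on the uniform grid.

To obtain the pilots, split the pairs $(\omega_i,y_i)$ into halves $\mathcal E_1,\mathcal E_2$. Let $\mathcal D_1,\mathcal D_2$ be the corresponding complete samples. Transform $\mathcal E_1$ with a pilot computed from $\mathcal E_2$. By Pinsker's inequality, the joint law of the result and $\mathcal E_2$ is within $\epsilon_n$ of that of $(\mathcal D_1,\mathcal E_2)$.

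Next compute a pilot from the first component and use it to transform the second. Applied to $(\mathcal D_1,\mathcal E_2)$, this produces a law within $\epsilon_n$ of that of $(\mathcal D_1,\mathcal D_2)$. Kernels contract total variation, so the total error is at most $2\epsilon_n$. ∎

### A.6 Proof of Theorem 4.5

We may assume $h\le\ell$. The bounds on $\eta$ follow from (2) and Lemma 4.3. The second part of that lemma and Pinsker's inequality reconstruct $(\omega_i,y_i)_{i=1}^n$ within $C\Delta_2$ in total variation. Lemma 4.4 then gives the bound for the graded grid.

For the uniform grid, we may assume $\Delta_2\le1$. If $s\le1$, then $\Delta_1=\Delta_2$. If $s>1$ and $d\le4$, then
$$h^{1/2}\Delta_1=\ell^{(4-d)/8}\big(\sqrt D\,h^2/\ell^2\big)^{3/4}\le\Delta_2^{3/4}.$$
In both cases, $\Delta_2+h^{1/2}\Delta_1\le2\Delta_2^{3/4}$. ∎

## Appendix B. Optimal Assignments

We use the following form of the Efron–Stein inequality. If changing the $i$-th of several independent variables changes a function by at most $c_i$, then its variance is at most $\sum_ic_i^2$.

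### B.1 Proof of Lemma 5.2

Call an input *usable* if it lies in the core of its cube and that cube contains at most $Kn/N$ inputs. The complement of the cores has probability at most $2d\kappa_0\bar p=1/32$. Thus, with probability tending to one, at most $n/16$ inputs lie there.

The expected number of inputs in the cube of $x_i$ is at most $1+\bar pn/N$. Hence that cube exceeds the limit with probability at most $(2^d+\bar p)/K$. By Markov's inequality, for large $K$ there are at least $7n/8$ usable inputs with probability at least $1-\vartheta/3$.

Choose greedily a maximal family of disjoint pairs of usable inputs that belong to the same group and are more than $c_1h$ apart. Suppose it has fewer than $n/16$ pairs. Then $u\ge3n/4$ usable inputs are unmatched, and any two of them in the same group are within $c_1h$. If group $j$ contains $u_j$ of them, the number of ordered pairs of inputs within distance $c_1h$ is at least
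$$\sum_ju_j(u_j-1)\ge\frac{u(u-m)}m\ge\frac{3n^2}{16m}.$$
The expected number of such pairs among all inputs is at most $\bar p(2c_1)^dn^2/m$. For small $c_1$, the displayed event therefore has probability at most $\vartheta/3$.

Now fix $X$ with at least $n/16$ chosen pairs. For each pair, fix a coordinate in which its inputs differ by more than $c_1h$. Keep the pair in either of two cases:

- Both inputs lie in one cube $a$, which is active, and $l_a$ is the fixed coordinate. Then $|g_a(x_i)-g_a(x_j)|\ge c_1\varepsilon h\Omega$.
- The inputs lie in different cubes, of which exactly one, $a$, is active. Then $|g_a(x_i)-g_a(x_j)|\ge\varepsilon$.

The marks are independent of $X$, so each pair is kept with probability at least $1/(4d)$. Changing one mark changes the number kept by at most $Kn/N$. This number has mean at least $n/(64d)$ and variance at most $K^2n^2/N=o(n^2)$. By Chebyshev's inequality, it exceeds $n/(128d)$ with probability tending to one. ∎

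### B.2 Proof of Lemma 5.3

We have $\mu=\tanh S$, where
$$S=\sum_i\Big(g_iy_i-\tfrac12\big[A(t_i+g_i)-A(t_i-g_i)\big]\Big).$$
Given $\sigma$, both the mean and the variance of $S$ are $O(\sum_i g_i^2)$. Hence $\mathbb ES^2\le C\tau^2$.

Let $y'$ be a conditionally independent copy of $y$ given $(\mathcal G,\sigma)$, and define $S',\mu'$ from it. Then
$$S-S'=\sum_{\{i,j\}}(g_i-g_j)(y_i-y_i').$$
Given $\sigma$, the variables $y_i-y_i'$ for different pairs are independent and symmetric, with bounded fourth moments. If the natural parameters of a pair are $t,t'$, then
$$\mathbb E[(y_i-y_i')^2\mid\sigma]=\mathbb E\big[2\pi(1-\pi)(y_i-y_j)^2\mid\sigma\big],\qquad\pi=\frac1{1+e^{-(t-t')(y_i-y_j)}}.$$
This is a positive continuous function of $(t,t')\in I_0^2$, so it is bounded below. Consequently,
$$\mathbb E(S-S')^2\ge cW,\qquad\mathbb E(S-S')^4\le CW^2.$$

Let $E=\{|S|\le R\tau,\ |S'|\le R\tau\}$. Its complement has probability at most $C/R^2$. By Cauchy–Schwarz,
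$$\mathbb E[(S-S')^2\mathbf 1_E]\ge cW-CW/R.$$
Fix $R$ so that the right side is at least $cW/2$. On $E$, we have $|\mu-\mu'|\ge|S-S'|/\cosh^2R$ and $|\mu|,|\mu'|\le r$. Therefore
$$\mathbb E\big[(\mu-\mu')^2\mathbf 1\{|\mu|,|\mu'|\le r\}\big]\ge c'W.\tag{9}$$
Part 1 follows because $\mathbb E\operatorname{Var}(\mu\mid\mathcal G)\ge\mathbb E\operatorname{Var}(\mu\mid\mathcal G,\sigma)=\frac12\mathbb E(\mu-\mu')^2$.

For part 2, the joint density of $(\sigma,\zeta,y)$, relative to the product of the marginal laws of $\zeta$ and $y$, is $(1+\sigma\zeta)(1+\sigma\mu)/2$. Its minimum over $\sigma$ is $(1+\zeta\mu-|\zeta+\mu|)/2$. Put $\Phi(u)=\mathbb E|\zeta+u|$ and $\bar\mu=\mathbb E[\mu\mid\mathcal G]$. Then
$$\beta=\tfrac12(1-\mathbb E\Phi(\mu)),\qquad\beta'=\tfrac12(1-\mathbb E\Phi(\bar\mu)).$$
The function $\Phi$ is convex and equals $r/2+u^2/(2r)$ on $[-r,r]$. Also $\bar\mu=\mathbb E[(\mu+\mu')/2\mid\mathcal G]$. Jensen's inequality and (9) give
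$$2(\beta'-\beta)\ge\mathbb E\Big[\frac{\Phi(\mu)+\Phi(\mu')}2-\Phi\Big(\frac{\mu+\mu'}2\Big)\Big]\ge\frac{c'W}{8r}\ge\frac{c'W}{8R\tau}.\qquad∎$$

### B.3 Proof of Lemma 5.4

**Reduction to a product.** Fix $\vartheta\in(0,1/10]$. Constants in this proof may depend on $\vartheta$. Let $E_0$ be the event that the range condition of Definition 5.1 and the conclusion of Lemma 5.2 both hold. It is determined by $(Z,X)$ and has probability at least $1-2\vartheta$. Outside $E_0$, select no pairs.

Let $\mathcal G$ reveal $Z$, $X$, and all outputs except their order within the selected pairs. By Definition 3.1, $T$ is $\mathcal G$-measurable.

Associate with each active cube its own outputs and the outputs of their partners in inactive cubes. These collections are disjoint. Given $(Z,X)$, the law of the collection for $a$ depends only on $\sigma_a$, and the law of the remaining outputs depends on no sign. Both the complete experiment and the $\mathcal G$-experiment are therefore products over $a$.

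Put $\tau^2=n\varepsilon^2/N\le1$. A cube with an attached pair satisfies $\sum_ig_a(x_i)^2\le16K\tau^2$, so Lemma 5.3 applies to it. Let $W_a$ be its value of $W$, and put $W_a=0$ for other cubes. On $E_0$,
$$\sum_aW_a\ge c\,n\varepsilon^2(1\wedge h\Omega)^2=c\Lambda_1^2=c\,\tau\sqrt N\,\Lambda_2.\tag{10}$$

**Deficiency.** Give the analyst $Z$ and independent hints $\zeta_a$ for the signs, as in Lemma 5.3. The task is to guess all the signs. The loss is $\psi(\text{number of errors})$, where $\psi$ is nondecreasing, takes values in $[0,1]$, and may depend on $Z$.

In both experiments the signs are independent under the posterior. The coordinatewise Bayes rule thus has the stochastically smallest number of errors, and it is optimal. Let $\beta_a\le\beta_a'$ be its error probabilities given $(Z,X)$ in the complete experiment and the $\mathcal G$-experiment.

For $u\in[0,1]$, let $V_u$ be a sum of independent Bernoulli variables with parameters $\beta_a+u(\beta_a'-\beta_a)$. Put $F(u)=\mathbb E[\psi(V_u)\mid Z,X]$, which is nondecreasing in $u$. The two Bayes risks are $\mathbb EF(0)$ and $\mathbb EF(1)$. Applying the complete-data rule to synthetic data generated from $T$ is a randomized rule in the $\mathcal G$-experiment. Hence
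$$\delta_\Pi(T)\ge\mathbb E[F(1)-F(0)].\tag{11}$$

Put $B=\sum_a\beta_a$ and $\Gamma=\sum_a(\beta_a'-\beta_a)$. By Lemma 5.3 and (10), $\Gamma\ge c\sqrt N\Lambda_2$ on $E_0$.

We next show that $B$ is concentrated. Under the range condition, the law of $y_i$ under either sign is within $C\varepsilon$ of $P_{f_0(x_i)}$ in total variation. Removing one observation therefore changes $B$ by at most $C\varepsilon$, and so does moving one input. The Efron–Stein inequality gives
$$\operatorname{Var}(B\mid Z)\le Cn\varepsilon^2\le CN.$$
Set $t=\mathbb E[B\mid Z]$ and $b=C_1\sqrt N$. For large $C_1\ge4$, the event $E_1=E_0\cap\{|B-t|\le b/4\}$ has probability at least $1-3\vartheta$. Since $V_u$ has conditional variance at most $N/4$, we can also ensure that
$$\Pr\big(|V_u-B-u\Gamma|>b/4\ \big|\ Z,X\big)\le\vartheta.\tag{12}$$

First let $\psi$ increase linearly from $0$ at $t-b$ to $1$ at $t+b$. If $V_u^{-a}$ denotes $V_u$ without its $a$-th term, then
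$$F'(u)=\sum_a(\beta'_a-\beta_a)\,\mathbb E\big[\psi(V_u^{-a}+1)-\psi(V_u^{-a})\mid Z,X\big].$$
On $E_1$, and as long as $u\Gamma\le b/4$, (12) places both arguments of $\psi$ in $[t-b,t+b]$ with probability at least $1/2$. Thus $F'(u)\ge\Gamma/(4b)$ in this range, and
$$F(1)-F(0)\ge\min\{\Gamma/(4b),1/16\}.$$
With $\vartheta=1/10$, (11) gives $\delta_\Pi(T)\ge c(1\wedge\Lambda_2)$.

If $\Lambda_2\to\infty$, then eventually $\Gamma\ge2b$ on $E_1$. Take instead $\psi(v)=\mathbf 1\{v>t+b/2\}$. By (12), $F(0)\le\vartheta$ and $F(1)\ge1-\vartheta$ on $E_1$. Hence $\delta_\Pi(T)\ge(1-3\vartheta)(1-2\vartheta)$. As $\vartheta$ is arbitrary, $\delta_\Pi(T)\to1$.

**Posterior error.** No hints are used here. For any two laws $P,Q$ and any statistic $T^+$, disintegration and Cauchy–Schwarz give
$$\mathrm{aff}(P,Q)^2\le\mathbb E_P\,\mathrm{aff}\big(P(\cdot\mid T^+),Q(\cdot\mid T^+)\big).$$
For each fixed $Z$, apply this to the two conditional laws in the equality in (2), taking $T^+$ to be the information in $\mathcal G$. By Jensen's inequality,
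$$(1-\eta_\Pi^2)^2\le\mathbb E\,\mathrm{aff}(P^{\mathcal G}_\sigma,Q^{\mathcal G}).$$
Here $P_\sigma^{\mathcal G}$ is the law of the data given $(\mathcal G,\sigma)$, and the law $Q^{\mathcal G}$ depends only on $\mathcal G$.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal G$. Cauchy–Schwarz for square roots of densities gives
$$\mathbb E[\mathrm{aff}(P_\sigma^{\mathcal G},Q^{\mathcal G})\mid\mathcal G]^2\le\mathbb E[\mathrm{aff}(P_\sigma^{\mathcal G},P_{\sigma'}^{\mathcal G})\mid\mathcal G].$$
Let $\pi_a=\Pr(\sigma_a=1\mid\mathcal G)$, and let $p_a^\pm$ be the conditional laws of the orders attached to $a$, given $\mathcal G$ and $\sigma_a=\pm1$. The product structure yields
$$(1-\eta_\Pi^2)^4\le\mathbb E\prod_a\big[1-2\pi_a(1-\pi_a)H^2(p_a^+,p_a^-)\big].\tag{13}$$

Put $\mu_a=\mathbb E[\sigma_a\mid Z,\mathcal D]$. By Bayes' formula,
$$\operatorname{Var}(\mu_a\mid\mathcal G)=4\pi_a^2(1-\pi_a)^2\sum\frac{(p_a^+-p_a^-)^2}{\pi_ap_a^++(1-\pi_a)p_a^-}\le16\pi_a(1-\pi_a)H^2(p_a^+,p_a^-),$$
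where the sum runs over the orders. The inequality holds because the denominator is at least $\frac12\pi_a(1-\pi_a)(\sqrt{p_a^+}+\sqrt{p_a^-})^2$.

Given $(Z,X)$, the factors in (13) are independent. By Lemma 5.3, the $a$-th has mean at most $1-cW_a$. With (10), we conclude that
$$(1-\eta_\Pi^2)^4\le1-(1-2\vartheta)\big(1-e^{-c\Lambda_1^2}\big).$$
Taking $\vartheta=1/10$ gives $\eta_\Pi\ge c(1\wedge\Lambda_1)$. If $\Lambda_1\to\infty$, letting $n\to\infty$ and then $\vartheta\to0$ gives $\eta_\Pi\to1$. ∎

### B.4 Proof of Theorem 5.5

The upper bounds are in Theorem 4.5. For the lower bounds, fix $\gamma\in\{1,2\}$ and any admissible input density, so that $\bar p=e^L$. Choose
$$\Omega=\begin{cases}\lceil1/h\rceil&\text{if }s<\gamma\text{ and }h<\ell,\\ \lceil1/\ell\rceil&\text{otherwise,}\end{cases}\qquad\varepsilon=c_0\Omega^{-s},\quad 0<c_0\le1.\tag{14}$$
Then $\Omega\ge1/\ell$ and $n\varepsilon^2\le N\le2^dn$.

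Take $f_0=0$ and $\alpha_a$ uniform on $\{0,1\}$ in Definition 5.1. The bumps have disjoint supports, so $\|f\|_s\le C\varepsilon\Omega^s\le L$ for small $c_0$. The prior is therefore supported on $\Theta$.

If $h\ge\ell$, then $\Lambda_\gamma\asymp\sqrt D$. If $h<\ell$ and $s\ge\gamma$, then $\Lambda_\gamma\asymp\sqrt D(h/\ell)^\gamma=\Delta_\gamma$. In the remaining case, $\Lambda_\gamma\asymp\sqrt n\,h^s=\Delta_\gamma$. Thus always
$$\Lambda_\gamma\ge c\,(\sqrt D\wedge\Delta_\gamma).\tag{15}$$
Since $D\to\infty$, Lemma 5.4 gives all the claims. ∎

## Appendix C. Spatial Modeling

### C.1 Proof of Theorem 6.1

**Lower bounds.** Choose $(\Omega,\varepsilon)$ by (14) with $s=\nu$. We show that the Matérn prior contains bumps of this size.

Draw the indices $l_a$ independently and uniformly, and put $e_a=\varepsilon\varphi_{a,l_a}$. By scaling and disjointness of supports, the Sobolev norm of integer order $r$ of $\sum_ac_ae_a$ is at most
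$$C\varepsilon\,\Omega^{r-d/2}\Big(\sum_ac_a^2\Big)^{1/2}.$$
Interpolation extends this to $r=\nu+d/2$. Hence, for small $c_0$, the map $(c_a)\mapsto\sum_ac_ae_a$ is a contraction into the reproducing kernel Hilbert space of the Matérn covariance $k$. Its adjoint is also a contraction. Applying the adjoint to linear combinations of the functions $k(\cdot,x)$ shows that
$$k(x,x')-\sum_ae_a(x)e_a(x')$$
is positive semidefinite.

Given $(l_a)$, we can therefore represent a Matérn draw as
$$f=f_1+\sum_a\xi_ae_a,$$
where the $\xi_a$ are independent standard normal variables and $f_1$ is an independent Gaussian process. Define
$$\alpha_a=|\xi_a|\,\mathbf 1\{1\le|\xi_a|\le2\},\qquad f_0=f_1+\sum_{a:\,\alpha_a=0}\xi_ae_a.$$
Let $\sigma_a$ be the sign of $\xi_a$ for active cubes and a fresh fair sign otherwise.

A cube is active with probability $0.27\ldots\in[1/4,3/4]$. By symmetry, the signs are fair and independent given $Z$. Finally, $|f_0\pm\sum_ag_a|\le\sup|f|+8$, and $\sup|f|$ is finite with a law that does not depend on $n$. Since $I=\mathbb R$, Definition 5.1 holds. Lemma 5.4 and (15) give both lower bounds.

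**Upper bounds.** Suppose $m\ge n^\epsilon m_\gamma$. The exponent of $m_\gamma$ is continuous in the smoothness, so there is $s<\nu$ for which $\Delta_\gamma\to0$.

Given $\vartheta>0$, choose $L$ so that the class $\Theta$ of smoothness $s$ has prior probability at least $1-\vartheta$. Use the kernels of Section 4 for this class, and bound total variation and $H^2$ by one outside it. For $\gamma=2$, Theorem 4.5 gives $\delta_\Pi(T)\le\vartheta+o(1)$. For $\gamma=1$, Lemma 4.3 and (2) give $\eta_\Pi(T)^2\le4\vartheta+o(1)$. Letting $\vartheta\to0$ completes the proof. ∎
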